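# The Price of Self-Concordance under a Relative Hölder Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Jarre showed that a relative Lipschitz condition on the Hessians of $m$ smooth convex constraints yields a self-concordant barrier with parameter $O(m)$. We determine what remains of this result when the Lipschitz modulus is replaced by a concave modulus $\omega$ with $\omega(1)=1$. For bounded feasible sets in dimension $n\ge m$, and a fixed constant in the condition, the best barrier parameter has worst-case order $n\,\omega(\sqrt{m/n})^2$. For a Hölder exponent $\theta$ this is $m^\theta n^{1-\theta}$, although for fixed $\theta>0$ Newton's method still follows the path of centers at a rate independent of $n$. The upper bound rests on a dimension-free estimate for the skewness of the marginals of log-concave densities whose potentials have slowly varying Hessians.

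Key words: convex program, relative Lipschitz condition, self-concordance, barrier parameter, Prékopa's theorem

## INTRODUCTION

Jarre [7] compared three conditions under which interior-point methods solve convex programs: the self-concordance of Nesterov and Nemirovsky [13], his own relative Lipschitz condition, and the curvature constraint of Mehrotra and Sun [11]. He proved that the second implies the first for $C^3$ constraints. Newton's method, however, does not need Lipschitz continuous Hessians. If they are only relatively Hölder continuous, does the feasible set still carry *some* self-concordant barrier with a small parameter?

We answer this for every concave modulus of continuity, up to factors that depend only on the constant in the condition. The answer interpolates between Jarre's bound $O(m)$ and the bound $n$ valid for all convex bodies [13, 5, 9, 6]. To our knowledge, nothing below $n$ was available for Hölder exponents less than one.

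Our barrier is a multiple of a weighted form of the entropic barrier of Bubeck and Eldan [5]. Weighted forms were studied by Pafis [14], whose bound for the parameter is at least $n$. The gain here comes from showing that the third derivative is small, so that the barrier can be scaled down. For this we refine Borell's stochastic proof of Prékopa's theorem [1, 10].

The closest lower bound is that of Bubeck, Cohen, Lee and Li [4]. They showed that symmetric barriers for $\ell_p$-balls need a nearly linear parameter, while a homotopy method does better. Behind our lower bound is the discovery of Nemirovsky and Semenov [12] that second derivatives cannot be smoothed independently of the dimension.

# 1. PROBLEM AND CONDITIONS

We consider
$$\lambda^*:=\min\{c^Tx\mid x\in P\},\qquad P=\{x\mid f_i(x)\le 0\ \text{ for } 1\le i\le m\}\subset\mathbb R^n .$$
Throughout, $P$ is compact and convex with nonempty interior $P^\circ$. The $f_i$ are convex and continuous on $P$, they are negative and $C^2$ on $P^\circ$, and $\max_i f_i=0$ on $\partial P$. Put
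$$\varphi:=-\sum_{i=1}^m\ln(-f_i),\qquad H_i:=\frac{D^2f_i}{-f_i}+\frac{Df_i^TDf_i}{f_i^2},\qquad H:=\sum_{i=1}^m H_i=D^2\varphi .$$
We write $\|h\|_A^2=h^TAh$ and $|h|$ for the Euclidean norm.

## 1.1. Two Kinds of Conditions

### 1.1.1. Self-concordant barriers

**Definition (barrier parameter)**
A convex function $F\in C^3(P^\circ)$ that tends to infinity at $\partial P$ is a *$\nu$-barrier* if
$$|D^3F[h,h,h]|\le 2\,(D^2F[h,h])^{3/2},\qquad (DF[h])^2\le\nu\,D^2F[h,h]$$
on $P^\circ$ for all $h$. The infimum of the possible $\nu$ is denoted by $\nu(P)$.

We use three facts from [13, Section 2.3]. Restricting a $\nu$-barrier to an affine subspace that meets $P^\circ$ gives a $\nu$-barrier. The cube satisfies $\nu([-1,1]^m)\ge m$. Every $\nu$-barrier satisfies
$$DF(x)[y-x]\le\nu\qquad(x\in P^\circ,\ y\in P).\tag{1.1}$$

Suppose $P$ has any description by $m'$ convex constraints whose logarithmic barriers are $\alpha$-self-concordant in the sense of [7]. Then $\alpha m'\ge\nu(P)$ by [7, Remarks 1 and 5]. Thus $\nu(P)$ limits what a reformulation can achieve within that theory.

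### 1.1.2. Relative continuity

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. We allow $\omega(0)>0$. Concavity gives
$$\omega(t)\ge\min\{t,1\},\qquad \omega(st)\le\max\{s,1\}\,\omega(t).\tag{1.2}$$

**Definition (relative $\omega$-condition)**
The $f_i$ satisfy the *relative $\omega$-condition* with constant $M>0$ if
$$|z^T(D^2f_i(y+h)-D^2f_i(y))z|\le M\,\omega(\|h\|_{H_i(y)})\;z^TD^2f_i(y)z\tag{1.3}$$
for all $i$, all $z$, and all $y,y+h\in P^\circ$ with $\|h\|_{H_i(y)}\le 0.5/(1+M^{1/3})$.

For $\omega(t)=\min\{t,1\}$ this is the condition of [7]. From now on $C$ and $c_*$ denote positive constants that depend at most on $M$ and may change from line to line.

## 1.2. Relationship between the Conditions

Let $\nu^*(m,n,\omega,M)$ be the supremum of $\nu(P)$ over all $P\subset\mathbb R^n$ as above whose $m$ constraints satisfy (1.3).

**Theorem 1**
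For every $M>0$ there are $c_*,C>0$ such that, for all moduli $\omega$ and all $1\le m\le n$,
$$c_*\,n\,\omega\big(\sqrt{m/n}\big)^2\ \le\ \nu^*(m,n,\omega,M)\ \le\ C\,n\,\omega\big(\sqrt{m/n}\big)^2 .$$

**Proof:** See Subsections 2.3 and 2.4. ■

**Examples**

| $\omega(t)$ on $[0,1]$ | order of $\nu^*$ |
|---|---|
| $t$ | $m$ |
| $t^\theta$, $0<\theta<1$ | $m^\theta n^{1-\theta}$ |
| $t\ln(e/t)$ | $m\ln^2(en/m)$ |
| $\min\{\epsilon+t,1\}$, $0\le\epsilon\le1$ | $m+\epsilon^2n$ |

**Remark 1**
For fixed $m$, $M$ and $\omega$, the number $\nu^*$ is bounded in $n$ if and only if $\omega(t)=O(t)$ as $t\to0$. So the Lipschitz modulus in [7, Lemma 1] cannot be weakened at all, even if the barrier may be chosen freely.

**Proof:** With $t=\sqrt{m/n}$ the order in Theorem 1 is $m(\omega(t)/t)^2$, and $\omega(t)/t$ is nonincreasing. ■

# 2. PROPERTIES AND AN OPTIMAL BARRIER

## 2.1. Newton's Method

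Condition (1.3) passes from the constraints to their logarithmic barrier.

**Lemma 1**
Assume (1.3). There are $r\in(0,\frac14]$ and $C_1$, depending only on $M$, such that $y\in P^\circ$ and $\rho:=\|h\|_{H(y)}\le r$ imply $y+h\in P^\circ$ and
$$|z^T(H(y+h)-H(y))z|\le C_1\,\omega(\rho)\,z^TH(y)z\qquad\text{for all } z .$$
In particular $H(y)$ is positive definite, since $P$ is bounded.

**Proof:** See Appendix. ■

The usual short-step analysis needs nothing more.

**Remark 2**
Assume (1.3), and let $\omega(s)\to0$ as $s\to0$. Choose $\delta>0$ with $3\delta\le r$ and $C_1\omega(3\delta)\le\frac14$. Call $(y,t)$, $t>0$, *centered* if $\|tc+\nabla\varphi(y)\|_{H(y)^{-1}}\le\delta$.

A centered pair satisfies $c^Ty-\lambda^*\le 2m/t$. One Newton step for $tc^Tx+\varphi(x)$, followed by multiplication of $t$ by $1+\delta/(2\sqrt m)$, gives another centered pair.

**Proof:** See Appendix. ■

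Under a fixed relative Hölder condition, $O(\sqrt m)$ steps therefore halve the error bound. By Theorem 1, the guarantee $O(\sqrt\nu)$ from the best self-concordant barrier can be worse by a factor of order $(n/m)^{(1-\theta)/2}$.

## 2.2. A Condition that Survives Integration

We will smooth $\varphi$ by integrating $e^{-\beta\varphi}$ with $\beta$ of order $n/m$. The mass of this density need not lie in a region where $H$ is nearly constant, so a local expansion does not suffice. We first restate Lemma 1 without second derivatives.

For a differentiable convex function $V$, define the error of the trapezoidal rule and the midpoint gap by
$$\Delta_V(x,y):=V(y)-V(x)-\tfrac12\big(DV(x)+DV(y)\big)[y-x],$$
$$J_V(x,y):=\tfrac12V(x)+\tfrac12V(y)-V\big(\tfrac{x+y}2\big).$$

**Definition (trapezoid condition)**
$V$ satisfies the *trapezoid condition* with constant $K$ if, for all $x,y$ in its domain,
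$$|\Delta_V(x,y)|\le K\exp\big(J_V(x,y)/4\big).\tag{2.1}$$

Convex quadratics have $K=0$. The condition is unchanged by affine substitutions and by adding affine functions.

**Lemma 2**
Assume (1.3). There is $\beta_0\ge1$, depending only on $M$, such that for $\beta\ge\beta_0$ the function $\beta\varphi$ satisfies (2.1) with $K=C\omega(\beta^{-1/2})$.

**Proof:** See Appendix. ■

The reason for the form of (2.1) is that integrating out variables does not increase $K$, however many variables there are. This leads to the following estimate.

**Theorem 2** (skewness of marginals)
Let $V$ be convex and $C^1$ on a bounded open convex subset of $\mathbb R^n$, let it tend to infinity at the boundary, and let it satisfy (2.1). If $X$ has density proportional to $e^{-V}$, then for all $h$
$$\big|E\,(h^T(X-EX))^3\big|\le C_2K\,\big(\operatorname{Var}h^TX\big)^{3/2},$$
where $C_2$ is an absolute constant.

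**Proof:** See Appendix. ■

## 2.3. The Upper Bound

Let $\beta:=\lceil\beta_0n/m\rceil$, let $K$ be as in Lemma 2, and define
$$\Lambda(\zeta):=\ln\int_P e^{\zeta^Tx}\prod_{i=1}^m(-f_i(x))^\beta\,dx,\qquad \Lambda^*(x):=\sup_\zeta\{\zeta^Tx-\Lambda(\zeta)\}.$$
We claim that $F:=(C_2K/2)^2\Lambda^*$ is a barrier with parameter $(C_2K/2)^2(n+\beta m)$. Since $n+\beta m\le(2+\beta_0)n$ and $K\le C\omega(\sqrt{m/n})$, this proves the upper bound in Theorem 1.

The derivatives of $\Lambda$ at $\zeta$ are the cumulants of a random vector $X$ with density proportional to $e^{\zeta^Tx-\beta\varphi(x)}$. By the standard duality for exponential families (cf. [5]), $\nabla\Lambda$ is a diffeomorphism onto $P^\circ$, and $\Lambda^*$ is smooth on $P^\circ$ and tends to infinity at $\partial P$. For $x=\nabla\Lambda(\zeta)$ and $h=D^2\Lambda(\zeta)\tilde h$ one has
$$\nabla\Lambda^*(x)=\zeta,\qquad D^2\Lambda^*(x)[h,h]=D^2\Lambda(\zeta)[\tilde h,\tilde h],$$
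$$D^3\Lambda^*(x)[h,h,h]=-D^3\Lambda(\zeta)[\tilde h,\tilde h,\tilde h].$$
Theorem 2 therefore gives $|D^3\Lambda^*[h,h,h]|\le C_2K(D^2\Lambda^*[h,h])^{3/2}$. This is the first inequality required of $F$.

The same formulas give $(D\Lambda^*[h])^2\le\operatorname{Var}(\zeta^TX)\,D^2\Lambda^*[h,h]$. Chewi's theorem [6, Theorem 2] says, in equivalent form, that a linear function $\ell$ has variance at most $d$ under the density proportional to $e^\ell$ on a convex body in $\mathbb R^d$. Apply it to $\ell=\zeta^Tx$ on
$$\{(x,w_1,\dots,w_m)\mid x\in P,\ w_i\in\mathbb R^\beta,\ |w_i|\le-f_i(x)\}.$$
The $x$-marginal is the law of $X$. Hence $\operatorname{Var}(\zeta^TX)\le n+\beta m$, which gives the second inequality. ■

## 2.4. The Lower Bound

A barrier with a small parameter yields a smooth approximation of the Euclidean projection. (Barriers serve a similar smoothing purpose in the universality arguments of Koehler and Sohn [8].)

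**Lemma 3**
Let $P$ have a $\nu$-barrier and let $\pi$ be the projection onto $P$. For each $\tau>0$ there is a $C^2$ map $\pi_\tau$ on $\mathbb R^n$, with bounded first and second derivatives, such that
$$|\pi_\tau(y)-\pi(y)|^2\le\nu/\tau,\qquad |h^TD^2\pi_\tau(y)[h,h]|\le\tfrac14\sqrt\tau\,|h|^3 .$$

**Proof:** See Appendix. ■

We perturb a ball by many random waves. Each wave is weak enough to respect the modulus $\omega$, but together they have a gradient of order one. A good approximation of the projection must then reproduce them.

**Lemma 4**
There are absolute constants $c_0,C_0>0$ with the following property. Given $\omega$ and $k\ge1$, put
$$a:=\omega(k^{-1/2}),\qquad N:=\lceil k/a^2\rceil,\qquad b:=(Nk)^{-1/2}.$$
Then there are $\xi_1,\dots,\xi_N\in\mathbb R^k$ such that $g(x):=b\sum_j\sin(\xi_j^Tx)$ satisfies:

1. $\|D^2g(x)-D^2g(y)\|\le C_0\,\omega(|x-y|)$ for $|x|,|y|\le2$.
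2. $|\nabla g(x)|\le C_0$ and $\|D^2g(x)\|\le C_0$ for $|x|\le2$, and $|\nabla g|\le C_0k$ everywhere.
3. The tensor $S:=b\sum_je^{-|\xi_j|^2/(2k)}\xi_j^{\otimes3}$ has Frobenius norm $\|S\|_F\ge c_0k$.

**Proof:** See Appendix. ■

For $\gamma>0$ with $\gamma C_0\le\min\{1/100,M/2\}$ put
$$f(x):=\tfrac12(|x|^2-1)+\gamma g(x),\qquad Q:=\{x\in\mathbb R^k\mid |x|\le2,\ f(x)\le0\}.$$
On the ball of radius 2 we have $D^2f\succeq0.99I$ and $-f\le0.52$, and $f>0$ on its boundary. So the Hessian of $-\ln(-f)$ is at least $I$ on $Q^\circ$, and (1.3) follows from property 1.

**Lemma 5**
There are $\gamma$ and $k_0$, depending only on $M$, such that for all $k\ge k_0$ and $m\ge1$ the product $Q^m$ satisfies $\nu(Q^m)\ge c_*\,mk\,\omega(k^{-1/2})^2$.

**Proof:** See Appendix. ■

To finish the proof of Theorem 1, let $k:=\lfloor n/m\rfloor$. Suppose first that $k\ge k_0$. Impose $f\le0$ on each of $m$ blocks of $k$ variables, and add $\frac12|w|^2$ to the first constraint, where $w$ collects the remaining variables. Condition (1.3) holds for the same reason as above. The slice $w=0$ is $Q^m$. Since $mk\ge n/2$ and $k^{-1/2}\ge\sqrt{m/n}$, Lemma 5 gives the lower bound.

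If $k<k_0$, take a product of $m$ balls, each given by a quadratic constraint. It has $[-1,1]^m$ as a slice, so $\nu(P)\ge m\ge n/k_0$. ■

## 2.5. Concluding Remarks

Theorem 1 concerns the existence of barriers. We do not claim that the barrier of Subsection 2.3 is cheap to evaluate, or that every method using a barrier for $Q^m$ needs $\sqrt\nu$ steps. The dependence on $M$ has not been optimized.

The curvature constraint of [11], in the form of [7, Section 1.1.4] with $\kappa^2=1+\epsilon\le2$, implies (1.3) with $M=1$ and $\omega(t)=\min\{\epsilon+t,1\}$. For $m\le n$ such sets therefore have $\nu(P)=O(m+\epsilon^2n)$. Sharpness is asserted only for the larger class (1.3).

# 3. APPENDIX

Subsection 3.1 contains two general estimates. Subsection 3.2 contains the postponed proofs.

## 3.1. Two Auxiliary Estimates

**Skewness in one dimension:**
Let $p=e^{-W}$ be a probability density on $\mathbb R$, where $W$ is convex, $C^1$, and satisfies (2.1). Then its skewness $\sigma_3$ satisfies
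$$|\sigma_3|\le C_2K.\tag{3.1}$$

**Proof:** We may assume mean 0 and variance 1. As for every standardized log-concave density, $p(t)\le Ce^{-|t|/C}$ with an absolute constant. Integration by parts gives $EW'=0$, $E\,tW'=1$ and $E\,t^2W'=0$.

Let $t_1,t_2,t_3$ be independent with density $p$. Let $A$ and $B$ be the $3\times3$ determinants with rows $(1,t_i,W'(t_i))$ and $(1,t_i,t_i^2)$. Expansion shows that
$$A=2\big(\Delta_W(t_1,t_2)+\Delta_W(t_2,t_3)+\Delta_W(t_3,t_1)\big).$$
Andréief's identity (the integral form of the Cauchy–Binet formula) gives
$$E\,AB=6\det\begin{pmatrix}1&0&1\\0&1&\sigma_3\\0&1&0\end{pmatrix}=-6\sigma_3 .$$
Hence
$$|\sigma_3|\le E|\Delta_W(t_1,t_2)B|\le K\big(Ee^{J_W(t_1,t_2)/2}\big)^{1/2}(EB^2)^{1/2}.$$
The bound on $p$ controls both $EB^2$ and
$$Ee^{J_W(t_1,t_2)/2}=\iint p(s)^{3/4}p(t)^{3/4}p\big(\tfrac{s+t}2\big)^{1/2}\,ds\,dt .\qquad■$$

**A chaining estimate:**
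Let $\mathcal U$ be the set of triples $u=(v,e,x)$ of vectors in $\mathbb R^k$ with $|v|,|e|\le1$ and $|x|\le2$. For independent standard Gaussian vectors $\xi_j$ put $z_j(u):=(\xi_j^Tv,\xi_j^Te,\xi_j^Tx)$. Let $G\in C^1(\mathbb R^3)$ satisfy $|\nabla G(z)|\le L(1+|z|)$, and $E|\nabla G(z_1(u))|^4\le\sigma^4$ for all $u\in\mathcal U$. Then, with an absolute constant,
$$E\sup_{u\in\mathcal U}\Big|\sum_{j=1}^N\big(G(z_j(u))-EG(z_j(u))\big)\Big|\le C(\sigma\sqrt{Nk}+Lk).\tag{3.2}$$

**Proof:** Let $|u-u'|\le d$. Write the increment of $G$ as an integral along the segment. The Cauchy–Schwarz inequality and Gaussian moment bounds give, for integers $q\ge2$,
$$E|G(z_1(u))-G(z_1(u'))|^q\le(Cq)^qd^q\sigma^2L^{q-2}.$$
This is Bernstein's moment condition. By [2, Theorem 2.10 and Corollary 2.6], the expected maximum of $D$ such increments of the centered sum is at most $Cd(\sigma\sqrt{N\ln 2D}+L\ln 2D)$.

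The sum vanishes at $u=0$. Chain from there through nets of $\mathcal U$ of mesh $2^{-l}$, $l\ge1$. At level $l$ we have $d\le C2^{-l}$ and $\ln 2D\le Ckl$. Summation over $l$ gives (3.2). ■

## 3.2. Proofs of the Results in Section 2

### 3.2.1. Proof of Lemma 1

Take $r:=\min\{\frac14,\frac1{1+M},\frac{0.5}{1+M^{1/3}}\}$. Fix $i$ and put $s:=-f_i(y)$. Note that $\|h\|_{H_i(y)}\le\rho$.

As long as the segment from $y$ towards $y+h$ stays in $P^\circ$, we have $D^2f_i\preceq(1+M)D^2f_i(y)$ on it. So $f_i$ changes by at most $s(\rho+(1+M)\rho^2/2)\le2\rho s\le s/2$. This holds for every $i$, so the segment cannot reach $\partial P$.

By the Cauchy–Schwarz inequality,
$$|(Df_i(y+h)-Df_i(y))z|\le(1+M)\,s\rho\,\|z\|_{H_i(y)} .$$
Insert these two estimates and (1.3) into the formula for $H_i$. This gives
$$|z^T(H_i(y+h)-H_i(y))z|\le C(\rho+\omega(\rho))\|z\|^2_{H_i(y)} .$$
Now use $\rho\le\omega(\rho)$ and sum over $i$. ■

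### 3.2.2. Proof of Remark 2

We have $\|\nabla\varphi\|_{H^{-1}}\le\sqrt m$ by the Cauchy–Schwarz inequality. After a Newton step $h$, the gradient is $\int_0^1(H(y+sh)-H(y))h\,ds$. By Lemma 1 its norm at the new point is at most $(\delta/4)/\sqrt{3/4}<\delta/3$. Multiplying $t$ by $1+\sigma$, where $\sigma=\delta/(2\sqrt m)$, raises this to at most $(1+\sigma)\delta/3+\sigma\sqrt m\le\delta$.

For $\|h\|_{H(y)}=3\delta$, the function $tc^Tx+\varphi(x)$ increases from $y$ to $y+h$ by at least $-3\delta^2+\frac{27}8\delta^2>0$. Its minimizer $x(t)$ therefore lies in that ellipsoid, and
$$t\,c^T(y-x(t))\le3\delta(\sqrt m+\delta)\le m .$$
Finally, convexity of the $f_i$ gives $D\varphi(x)[x'-x]\le m$ for $x'\in P$, whence $t(c^Tx(t)-\lambda^*)\le m$. ■

### 3.2.3. Proof of Lemma 2

Fix $x\ne y$. Let $w(s)$ be the second derivative of $s\mapsto\varphi(\frac{x+y}2+s\frac{y-x}2)$ on $[-1,1]$. Then
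$$\Delta:=\Delta_\varphi(x,y)=-\int_{-1}^1s\,w(s)\,ds,\qquad J:=J_\varphi(x,y)=\tfrac12\int_{-1}^1(1-|s|)\,w(s)\,ds .$$
We must show that $\beta|\Delta|\le C\omega(\beta^{-1/2})e^{\beta J/4}$.

Put $L:=1+C_1$. Lemma 1 implies
$$w(s')\ge w(s)/L\qquad\text{if }|s'-s|\sqrt{w(s)}\le r .\tag{3.3}$$
Indeed, if $w(s')<w(s)$, the lemma can be applied with $s'$ as the base point. There are two cases.

1. Let $w(0)\le r^2$. By (3.3), $J\ge w(0)/(2L)$. By Lemma 1, $|\Delta|\le C_1\omega(\sqrt{w(0)})\,w(0)$. With $u:=\beta w(0)\le2L\beta J$, (1.2) yields
$$\beta|\Delta|\le C_1u(1+\sqrt u)\,\omega(\beta^{-1/2})\le C\omega(\beta^{-1/2})e^{\beta J/4}.$$

2. Let $w(0)>r^2$. Using (3.3) on $|s|\le r/(2\sqrt{w(0)})$ gives $J\ge r^2/(4L)$.

   Put $I(s):=1+\int_0^sw$ and $C_3:=(L/r)^2$. If $s\in[\frac12,1]$ and $w(s)\ge4r^2$, then (3.3) on $[s-r/\sqrt{w(s)},s]$ gives $I(s)\ge r\sqrt{w(s)}/L$. Thus $I'=w\le C_3I^2$ on all of $[\frac12,1]$, and so $1/I(s)\le1/I(1)+C_3(1-s)$ there. Consequently
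$$\ln\frac{I(1)}{I(1/2)}=\int_{1/2}^1\frac wI\,ds\le1+2C_3J .$$
   Also $I(\frac12)\le1+4J$. The same argument applies on $[-1,0]$, so
$$|\Delta|\le\int_{-1}^1w\le2e\cdot e^{(4+2C_3)J}.$$
   For $\beta\ge\beta_0:=8(4+2C_3)$ we obtain
$$\beta|\Delta|\le2e\beta\,e^{-\beta r^2/(32L)}\,e^{\beta J/4}\le C\beta^{-1/2}e^{\beta J/4},$$
   and $\beta^{-1/2}\le\omega(\beta^{-1/2})$. ■

### 3.2.4. Proof of Theorem 2

We may take $h$ to be the first unit vector. Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$.

**(i) Regularization.** For $0<\eta\le1$ let
$$V_\eta(x):=\min_z\Big\{V(z)+\frac{|x-z|^2}{2\eta}\Big\}.$$
This function is convex and bounded below on $\mathbb R^n$, and its gradient is $1/\eta$-Lipschitz. If $z,z'$ are the minimizers for $x,x'$, then $\nabla V_\eta(x)=\nabla V(z)=(x-z)/\eta$. Substitution gives $\Delta_{V_\eta}(x,x')=\Delta_V(z,z')$. Testing the minimum at $(x+x')/2$ with $(z+z')/2$ gives $J_{V_\eta}(x,x')\ge J_V(z,z')$. So $V_\eta$ satisfies (2.1) with the same $K$.

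Let $B$ be a Brownian motion in $\mathbb R^{n-1}$, let $T:=1/\eta$, and define
$$W(t):=-\ln E\,e^{-V_\eta(t,B_T)} .$$
This is a $C^1$ function, and it is convex by Prékopa's theorem. Up to a factor, $e^{-W}$ is the $t$-marginal of $\exp(-V_\eta(t,y)-\eta|y|^2/2)$.

As $\eta\to0$, the latter function converges almost everywhere to $e^{-V}$ (extended by zero). It is dominated by $e^{-V_1}$, which has Gaussian decay, so the moments converge. By (3.1) it therefore suffices to show that $W$ satisfies (2.1) with constant $K$. For $n=1$ this is already done.

**(ii) A coupling of two slices.** Fix $t_0,t_1$. For $j=0,1$ we use the Föllmer process (see [1, 10]), with the *same* Brownian motion for both:
$$U^j_s(y):=-\ln E\,e^{-V_\eta(t_j,\,y+B_{T-s})},\qquad u^j_s:=-\nabla U^j_s(Y^j_s),$$
$$dY^j_s=u^j_s\,ds+dB_s,\qquad Y^j_0=0 .$$
We have $0\preceq D^2U^j_s\preceq I/\eta$, by Prékopa's theorem and Hölder's inequality. Hence the equation has a strong solution with finite moments. Put $Z^j:=(t_j,Y^j_T)$.

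The process $Y^j$ is a Doob transform of Brownian motion. Given the past $\mathcal F_s$ of $B$, the point $Y^j_T$ has density proportional to $\exp(-V_\eta(t_j,y)-|y-Y^j_s|^2/(2(T-s)))$. Differentiation under the integral sign therefore gives
$$u^j_s=-E[\nabla_yV_\eta(Z^j)\mid\mathcal F_s],\qquad W'(t_j)=E\,\partial_tV_\eta(Z^j).\tag{3.4}$$
Since $\partial_sU^j+\frac12\operatorname{tr}D^2U^j=\frac12|\nabla U^j|^2$, Itô's formula gives, almost surely,
$$W(t_j)=V_\eta(Z^j)+\tfrac12\int_0^T|u^j|^2ds+\int_0^Tu^j\cdot dB .\tag{3.5}$$

**(iii) The trapezoid error.** Subtract the two identities (3.5) and take expectations. The process $u^1-u^0$ is adapted and has integral $Y^1_T-Y^0_T$. So (3.4) gives
$$E\int_0^T(u^0+u^1)\cdot(u^1-u^0)\,ds=-E\big(\nabla_yV_\eta(Z^0)+\nabla_yV_\eta(Z^1)\big)\cdot(Y_T^1-Y_T^0).$$
Together with the formula for $W'$, this yields
$$\Delta_W(t_0,t_1)=E\,\Delta_{V_\eta}(Z^0,Z^1).\tag{3.6}$$

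**(iv) The midpoint gap.** Let bars denote averages over $j=0,1$. Averaging (3.5) and using convexity of $|u|^2$ gives
$$J_{V_\eta}(Z^0,Z^1)\le\tfrac12\big(W(t_0)+W(t_1)\big)-\Xi,$$
where
$$\Xi:=V_\eta\Big(\bar t,\,B_T+\int_0^T\bar u\,ds\Big)+\tfrac12\int_0^T|\bar u|^2ds+\int_0^T\bar u\cdot dB .$$
If $\bar u$ is switched off when $\int|\bar u|^2ds$ reaches a fixed level, Girsanov's theorem gives $Ee^{-\Xi}=e^{-W(\bar t)}$. Letting the level tend to infinity, Fatou's lemma gives $Ee^{-\Xi}\le e^{-W(\bar t)}$. Thus
$$E\,e^{J_{V_\eta}(Z^0,Z^1)}\le e^{J_W(t_0,t_1)} .\tag{3.7}$$
By (3.6), Jensen's inequality and (3.7),
$$|\Delta_W(t_0,t_1)|\le K\,E\,e^{J_{V_\eta}(Z^0,Z^1)/4}\le Ke^{J_W(t_0,t_1)/4}.\qquad■$$

### 3.2.5. Proof of Lemma 3

Let $F$ be the barrier, and let $z=\pi_\tau(y)$ minimize $F(z)/\tau+\frac12|z-y|^2$. Then $y=z+\nabla F(z)/\tau$, and $\pi_\tau$ is $C^2$ by the implicit function theorem.

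By (1.1), $(y-z)^T(\pi(y)-z)\le\nu/\tau$. The projection satisfies $(y-\pi(y))^T(z-\pi(y))\le0$. Adding these gives the first claim.

Denote derivatives along $y+sh$ by dots. Then
$$(I+D^2F/\tau)\dot z=h,\qquad (I+D^2F/\tau)\ddot z=-D^3F[\dot z,\dot z,\cdot]/\tau .$$
Hence $|\dot z|\le|h|$ and $D^2F[\dot z,\dot z]=\tau\dot z^T(h-\dot z)\le\tau|h|^2/4$. Therefore
$$|h^T\ddot z|=|D^3F[\dot z,\dot z,\dot z]|/\tau\le\tfrac14\sqrt\tau\,|h|^3 .$$
The map $\pi_\tau$ is a gradient, so its second derivative is a symmetric trilinear form. It is bounded by polarization. ■

### 3.2.6. Proof of Lemma 4

All constants in this proof are absolute. Choose the $\xi_j$ as independent standard Gaussian vectors. By (1.2) we have $k\le N\le k^2$, and $bk\le a$.

Put $R:=2\sqrt{\ln(eN/k)}$. Let $\chi:\mathbb R^2\to[0,1]$ be smooth and even, equal to 1 on $[-2,2]^2$ and to 0 outside $[-3,3]^2$. We apply (3.2) to two functions of $(\alpha_1,\alpha_2,\alpha_3)$:
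$$G_1:=\chi(\alpha_1/R,\alpha_2/R)\,\alpha_1^2\alpha_2\cos\alpha_3,\qquad G_2:=(|\alpha_1|-R)_+^2 .$$
The function $G_1$ is odd, so it has mean zero. It admits $\sigma=C$ and $L=CR^3\le C\sqrt{N/k}$. Since $e^{-R^2/2}\le(k/N)^2$, the function $G_2$ has mean at most $Ck/N$, and it admits $\sigma=C\sqrt{k/N}$ and $L=2$. Hence the three random variables
$$b\sup_{u\in\mathcal U}\Big|\sum_jG_1(z_j(u))\Big|,\qquad \frac1k\sup_{|v|\le1}\sum_j(|\xi_j^Tv|-R)_+^2,\qquad |\nabla g(0)|\tag{3.8}$$
have bounded expectations. For the last one, note that $E|\nabla g(0)|^2=b^2Nk=1$.

The $N$ summands of $S$ are independent and symmetric. Each has norm at most $2bk^{3/2}$ and mean square norm at least $b^2k^3/C$. Thus $E\|S\|_F^2\ge k^2/C$ and $E\|S\|_F^4\le Ck^4$. By the Paley–Zygmund inequality, property 3 holds with probability at least an absolute positive constant. By Markov's inequality, we can fix an outcome for which it holds and all of (3.8) are at most $C$.

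Taking $v=\xi_j/|\xi_j|$ in (3.8) shows that $|\xi_j|\le R+C\sqrt k\le C\sqrt k$. In particular $|\nabla g|\le C\sqrt N\le Ck$ everywhere.

For property 1, let $y=x+te$ with $t\ge0$ and $|e|=|v|=1$. Then
$$(D^2g(x)-D^2g(y))[v,v]=b\sum_j(\xi_j^Tv)^2\big(\sin\xi_j^Ty-\sin\xi_j^Tx\big).$$
Split the $j$-th term with the weights $\chi_j:=\chi(\xi_j^Tv/R,\xi_j^Te/R)$ and $1-\chi_j$. The first part of the sum equals
$$b\int_0^t\sum_jG_1\big(z_j(v,e,x+se)\big)\,ds,$$
and its absolute value is at most $Ct$.

If $\chi_j\ne1$, then $|\xi_j^Tv|$ or $|\xi_j^Te|$ exceeds $2R$. In that case
$$(\xi_j^Tv)^2\le4(|\xi_j^Tv|-R)_+^2+4(|\xi_j^Te|-R)_+^2 .$$
The difference of sines is at most $\min\{2,C\sqrt k\,t\}$ in absolute value. So the second part is bounded by
$$Cbk\min\{1,\sqrt k\,t\}\le Ca\min\{1,\sqrt k\,t\}.$$
Since $t\le4$, (1.2) bounds both parts by $C\omega(t)$.

The rest of property 2 follows from property 1, because $D^2g(0)=0$ and $|\nabla g(0)|\le C$. ■

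### 3.2.7. Proof of Lemma 5

Let $X$ be a centered Gaussian vector in $\mathbb R^k$ with covariance $I/k$, and let $\|\cdot\|_2$ be the $L^2$-norm with respect to $X$. The constants $C$ in this proof are absolute.

**(i) The projection sees $\nabla g$.** Let $\pi$ be the projection onto $Q$. On $\partial Q$ we have $|x|=1+O(\gamma)$ and $|\nabla f|=1+O(\gamma)$, with $|\nabla f|>\frac12$. For every $y$,
$$y-\pi(y)=\mu(y)\nabla f(\pi(y)),\qquad \mu(y):=\frac{\operatorname{dist}(y,Q)}{\max\{|\nabla f(\pi(y))|,\frac12\}} .$$
The function $\mu$ is locally Lipschitz with $|\nabla\mu(y)|\le C(1+|y|)$, and
$$\mu(y)=(|y|-1)_++O\big(\gamma(1+|y|)\big).$$
Put $\bar\mu:=E\mu(2X)$. The Gaussian Poincaré inequality and the bound $\||X|-1\|_2\le\sqrt{2/k}$ give
$$\|\mu(2X)-\bar\mu\|_2\le Ck^{-1/2},\qquad|\bar\mu-1|\le C(\gamma+k^{-1/2}).$$

For $p:=\pi(2X)$ we have
$$(1+\bar\mu)p=2X-\bar\mu\gamma\nabla g(p)-(\mu(2X)-\bar\mu)\nabla f(p).$$
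This shows first that $\|p-X\|_2\le C(\gamma+k^{-1/2})$. The same bound then holds for $\|\nabla g(p)-\nabla g(X)\|_2$, by property 2 and $\Pr(|X|>2)\le e^{-k/2}$. Substituting back, we get
$$\Big\|p-\frac{2X}{1+\bar\mu}+\frac\gamma2\nabla g(X)\Big\|_2\le C(\gamma^2+k^{-1/2}).\tag{3.9}$$

**(ii) Selecting one block.** Suppose that $Q^m$ has a $\nu$-barrier, and apply Lemma 3 with $\tau:=\nu/(m\gamma^4)$. Evaluate $\pi_\tau$ at $(2X_1,\dots,2X_m)$, where the $X_i$ are independent copies of $X$. The projection onto $Q^m$ acts blockwise, and the total squared error is at most $m\gamma^4$.

By averaging, we can choose a block $i$ and fix the other arguments so that the $i$-th block $q(X_i)$ of $\pi_\tau$ satisfies
$$\|q(X)-\pi(2X)\|_2\le\gamma^2,\qquad |h^TD^2q[h,h]|\le\sqrt\tau\,|h|^3 .\tag{3.10}$$

**(iii) Comparing Hermite coefficients.** For a square integrable vector field $v$ define
$$\mathcal T(v):=k\,E\big[v(X)\otimes(kXX^T-I)\big].$$
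Bessel's inequality gives $\|\mathcal T(v)\|_F\le\sqrt2\,k\|v\|_2$. If $v$ has bounded first and second derivatives, integration by parts gives $\mathcal T(v)=E\,D^2v(X)$. Thus $\mathcal T$ vanishes on linear fields, and $\mathcal T(\nabla g)=-S$. By (3.9) and (3.10),
$$\|\mathcal T(q)-\tfrac\gamma2S\|_F\le Ck(\gamma^2+k^{-1/2}).$$
Choose first $\gamma$ small and then $k_0$ large, so that the right-hand side is at most $\gamma c_0k/4$ for $k\ge k_0$. Property 3 then gives
$$\langle\mathcal T(q),S\rangle\ge\gamma c_0^2k^2/4 .$$
On the other hand, the second bound in (3.10) gives
$$\langle\mathcal T(q),S\rangle\le\sqrt\tau\;b\sum_je^{-|\xi_j|^2/(2k)}|\xi_j|^3\le2\sqrt\tau\,bNk^{3/2}=2k\sqrt{\tau N}.$$
Hence $\tau\ge\gamma^2c_0^4k^2/(64N)$. Since $N\le2k/a^2$, we conclude that
$$\nu=m\gamma^4\tau\ge\frac{\gamma^6c_0^4}{128}\,mk\,\omega(k^{-1/2})^2 .\qquad■$$
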